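\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vh}{{\hat v}}
\newcommand{\gh}{{\hat g}}
\newcommand{\rh}{{\hat r}}
\newcommand{\Ab}{{\bar A}}
\newcommand{\pib}{{\bar\pi}}

\begin{document}

\title{Duality and the Sampling of Convex Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that samples a feasible flow of a network with $m$ edges from the Gibbs distribution $\exp(-\sum_e\phi_e(f_e))$ in expected time $m^{3/2+o(1)}$. The edge energies $\phi_e$ are convex functions on capacity intervals, given by oracles, and need be neither smooth nor strongly convex. We count real arithmetic operations, and assume that the capacities, the slopes, the inverse margin of strict feasibility and the inverse total variation error are polynomial in $m$. In particular, any flow or transportation polytope with polynomially bounded integer data can be sampled almost uniformly in this time, and its volume can be estimated within a factor $1\pm\epsilon$ in expected time $m^{2+o(1)}/\epsilon^2$. To our knowledge this is the first subquadratic sampler for general flow polytopes. The algorithm moves flow around cycles. It rests on a well conditioned system of circulations that uses each edge only $m^{o(1)}$ times, and on a barrier for general convex energies that is built from their duality gaps.
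\end{abstract}

\section{Introduction}

Fast solvers for Laplacian systems \cite{ST} have changed the way graph algorithms are designed. One of the simplest, due to Kelner et al.\ \cite{KOSZ}, keeps a flow that meets the demands and repeatedly improves it around the cycles of a low stretch spanning tree. Friedman and Landsberg \cite{FL} showed that this method survives when the edges obey nonlinear laws, and suggested that more of the linear theory might. Their algorithm has two weaknesses. Its running time is polynomial in a bound $k$ on the nonlinearity, which excludes capacities and diodes, and each update has to traverse a whole cycle. For finding the flow of minimum energy, other methods have since overcome both \cite{CKL,Wice}.

The linear theory gives more than the minimizer, however. When the energy $\Phi$ is quadratic it also produces a \emph{typical} state, a sample from the Gaussian density $e^{-\Phi}$ \cite{CCLPT}. We study the nonlinear version of this problem. It includes the sampling of flow polytopes, of real tables with given margins and of doubly stochastic matrices. We show that, for polynomially bounded data and in the real arithmetic model of Section~\ref{sec:model}, convex edge energies can be sampled in expected time $m^{3/2+o(1)}$, with no bound on $k$. The exponent is the one that interior point methods with Laplacian solvers attain for minimum cost flow \cite{DS}.

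The key step is to replace the tree cycles by circulations that are well conditioned and overlap very little. We give each one a velocity and let them all move at once. An edge is examined only when its flow has changed appreciably, so a long cycle need not be traversed when its velocity changes. To control convergence we add curvature to the energy and then slowly remove it. The curvature comes from the edgewise duality gaps that were used in \cite{FL} to measure progress.

\section{Related Work}

Polynomial time sampling of transportation polytopes was studied by Dyer, Kannan and Mount \cite{DKM}. For a general polytope with $m$ facets in dimension $d$, Riemannian Hamiltonian Monte Carlo takes about $md^{2/3}$ \cite{LeeV} or $m^{1/3}d^{4/3}$ \cite{GKV} steps, and the recent log-barrier sampler of Gu, Shi, Tian and Yang \cite{GSTY} takes about $m$. Each step involves all the constraints, so for $d=\Theta(m)$ these bounds are at least quadratic even with a Laplacian solver. Smooth, well conditioned densities can be sampled with far fewer gradient evaluations \cite{CCRZ,OAI}. Our result concerns the case where no such condition holds.

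Cycle bases and covers with small overlap appear in \cite{FH,PY}. We also need good conditioning, which we obtain from random low stretch trees \cite{AKPW,MPX} and the embedded spanners of \cite{CKL}. Wice \cite{Wice} uses cuts with small overlap as coordinates for minimum cost flow.

Our dynamics is a variant of the local bouncy particle sampler \cite{PdW,BVD}, with partial reflections in the spirit of \cite{MRZ}. Its analysis follows the $L^2$ theory of \cite{ADNR,LW,EL}. Annealing a regularizer faster as mixing becomes slower is an idea from \cite{CV}, which was applied to barriers in \cite{LeeV}.

\section{Model and Relaxation}\label{sec:model}

Let $G=(V,E)$ be a graph with oriented edges and demands $b$. We let $m$ be an upper bound on $|V|$ and $|E|$ that exceeds a large constant. A flow $f\in\R^E$ is \emph{b-feasible} if its net outflow at each node $i$ is $b_i$. Such flows form an affine space of dimension $d\le m$. We give it Lebesgue measure in the coordinates outside a spanning forest.

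Each edge has a closed interval $I_e$ and a convex energy $\phi_e:I_e\to\R$. Let $P$ be the set of b-feasible flows with all $f_e\in I_e$. Our target is the distribution on $P$ given by
$$\pi^*(f)=e^{-\Phi(f)}/Z^*,\qquad \Phi(f)=\sum_e\phi_e(f_e).$$
We write $g_e(v)$ for a subgradient of $\phi_e$ at $v$, the voltage drop. The energy of \cite{FL} is the case where $v=w_eh_e(g_e(v))$ and $1/k\le h_e'\le k$.

Throughout, we make the following assumptions for a known $M=m^{O(1)}$.
\begin{enumerate}
\item[(A1)] $I_e\subseteq[-M,M]$, each $\phi_e$ is $M$-Lipschitz, and the accuracy satisfies $1/M\le\epsilon<1$.
\item[(A2)] Some b-feasible $f^\circ$ has each $f^\circ_e$ inside $I_e$, at distance at least $1/M$ from its ends. The algorithm need not know $f^\circ$.
\item[(A3)] Unit cost oracles return $\phi_e(v)$, $g_e(v)$, and a minimizer of $\phi_e(v)-\lambda v$ for given $\lambda$. Real arithmetic, rounding, elementary functions, and uniform and Gaussian variates have unit cost.
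\end{enumerate}
Bridges carry a fixed flow and can be removed, and components can be glued at a node. So we assume that $G$ is connected and bridgeless. We shift each $\phi_e$ to vanish somewhere in $I_e$, and put $\delta=\epsilon/m^2$. Distances between distributions are in total variation. The letters $C$ and $c$ denote large and small positive constants.

We first relax the capacities. Fix a spanning tree $T_0$. Let $S_0\ge CmM^3/\delta$ and $S_1\ge m^2S_0/\delta$ be the smallest such powers of two. Put $S_e=S_0$ on $T_0$ and $S_e=S_1$ elsewhere. Extend $\phi_e$ to $\R$ with slope $-S_e$ to the left of $I_e$ and $S_e$ to the right.

\begin{lemma}\label{lem:relax}
The distribution proportional to $e^{-\Phi}$ on all b-feasible flows has mass $O(\delta)$ outside $P$.
\end{lemma}
\begin{proof}
Write $f=f^\circ+\rho u$ with $f^\circ+u$ on the boundary of $P$, and let $L=2mM^2$. As a function of $\rho$, the energy is $L$-Lipschitz on $[0,1]$ and has slope at least $S_0/M-L$ beyond $1$. Integrate along the ray with weight $\rho^{d-1}$. Relative to the density at $\rho=1$, the mass inside is $\Omega(1/L)$ and the mass outside is at most $1/(S_0/M-L-m)$.
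\end{proof}

\section{Spanning Trees}\label{sec:trees}

In this section the edges have lengths $\ell_e>0$ whose ratios are $m^{O(1)}$. For a spanning tree $T$ and $e\notin T$, let $C_e$ be the unit circulation around the tree cycle of $e$. The length of a circulation $f$ is $\ell(f)=\sum_e\ell_e|f_e|$. We start with a randomized form of the trees of \cite{AKPW}.

\begin{lemma}\label{lem:tree}
In expected time $m^{1+o(1)}$ one can sample a spanning tree in which the expected distance between the ends of each edge $e$ is at most $m^{o(1)}\ell_e$.
\end{lemma}
\begin{proof}
Scale the shortest length to $1$ and let $\rho=e^{\sqrt{\log m}}$. Stage $j=0,1,\dots$ begins with a forest whose trees have diameter at most $\rho^j$. Contract them and keep the edges of length at most $\rho^j$. By \cite{MPX}, in nearly linear expected time this graph can be partitioned into trees of hop radius at most $(\rho-1)/4$, so that each edge is cut with probability at most $C\log m/\rho$. Adding these trees gives diameter at most $\rho^{j+1}$. After $O(\sqrt{\log m})$ stages $\rho^j$ exceeds the total length, and we complete the forest arbitrarily.

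If $i$ is least with $\rho^i\ge\ell_e$, the expected distance is at most the sum over stages $j\ge i$ of $\rho^{j+1}(C\log m/\rho)^{j-i}$. This is at most $\rho^2\ell_e(C\log m)^{O(\sqrt{\log m})}$.
\end{proof}

A tree edge may lie on nearly all tree cycles. To remove this overlap we use the static case of \cite[Theorem 5.1]{CKL}. Its output can be checked, so we repeat it until it succeeds.

\begin{theorem}[Chen et al.\ \cite{CKL}]\label{thm:spanner}
There is $2\le\gamma=m^{o(1)}$ with the following property. Given a simple graph with $n'\le 2m$ nodes and degrees at most $K$, one can find in expected time $O(\gamma Kn')$ a subgraph with at most $\gamma n'$ edges and, for each edge, a path in the subgraph joining its ends. Each path has at most $\gamma$ edges and each node is on at most $\gamma K$ paths.
\end{theorem}

\begin{lemma}\label{lem:decongest}
There is $\Gamma=m^{o(1)}$ such that, for any $T$ and $F\subseteq E\setminus T$, one can compute in expected time $m^{1+o(1)}$ circulations $(c_i)_{i\in F}$ and a matrix $Z$ satisfying the following.
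\begin{enumerate}
\item[(a)] Each $c_i$ is a signed sum of at most $\Gamma$ tree cycles of edges in $F$.
\item[(b)] $C_e=\sum_iZ_{ie}c_i$ and $\sum_i|Z_{ie}|\le\Gamma$ for each $e\in F$.
\item[(c)] Each edge of $G$ is used by at most $\Gamma$ of the $c_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=\lceil\exp\sqrt{\log m\log\gamma}\,\rceil$, so that $9\gamma^2\le K=m^{o(1)}$. If $|F|\le K$ take $c_e=C_e$. Otherwise list the $2|F|$ endpoints in the order of an Euler tour of $T$, and cut the list into blocks of size $K$, the last possibly smaller. Each block spans a segment of the tour, and each tree edge is in at most two segments.

Regard $F$ as a multigraph on the blocks, and apply Theorem~\ref{thm:spanner} to its underlying simple graph. Parallel edges share a path and loops get the empty path. We obtain $F'\subseteq F$ with $|F'|\le3\gamma|F|/K\le|F|/\sqrt K$, and each block is on $O(\gamma K^2)$ paths.

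For $e\in F\setminus F'$, follow $e$ and return along its path, moving inside each block along its segment. Let $c_e$ be the circulation of this closed walk. A circulation is determined by its values off the tree, so $c_e$ is $C_e$ plus a signed sum of at most $\gamma$ tree cycles from $F'$. Each edge of $G$ is used $O(\gamma K^2)$ times.

Now recurse on $F'$ with the same tree. There are $O(\log m/\log K)$ levels. The overlaps and running times add, and the sums in (b) are at most $(\gamma+1)^{O(\log m/\log K)}=m^{o(1)}$.
\end{proof}

Let $\mathcal C=\{(\ell_ef_e)_e: f\text{ is a circulation}\}$, and write $|\cdot|$ for the standard Euclidean norm.

\begin{theorem}\label{thm:frame}
For lengths with ratios $m^{O(1)}$, one can construct in expected time $m^{1+o(1)}$ a matrix $A$ with nonzero columns $A^1,\dots,A^N\in\mathcal C$ such that
\begin{enumerate}
\item[(a)] each row $A_e$ has at most $\Delta=m^{o(1)}$ nonzero entries;
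\item[(b)] $\sum_i\|A^i\|_1^2\le m^{1+o(1)}$;
\item[(c)] with probability at least $1-\delta$, every $x\in\mathcal C$ equals $Ap$ for some $p$ with $|p|\le|x|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sample $T$ by Lemma~\ref{lem:tree}. For $e\notin T$, round $\ell(C_e)$ up to a power of two $L_e$ and let $\sigma_e=L_e/\ell_e$. Put $\sigma_e=0$ on $T$. Then $\E\sigma_e\le\sigma$ for some $\sigma=m^{o(1)}$. We resample until $\sum_e\sigma_e\le2m\sigma$, after which $\E\sigma_e\le2\sigma$.

Apply Lemma~\ref{lem:decongest} to each of the $O(\log m)$ classes of edges with equal $L_e$. Let $\nu_i=\sum_e|Z_{ie}|\sigma_e$, and take as columns the circulations $\sqrt{\nu_i}\,c_i/L_i$, multiplied edgewise by $\ell$. They satisfy (a). Since $\ell(c_i)\le\Gamma L_i$, the sum in (b) is at most $\Gamma^2\sum_i\nu_i\le2\Gamma^3m\sigma$.

For $x=(\ell_ef_e)_e$, the expansion $f=\sum_{e\notin T}f_eC_e$ represents $x$ with coefficients $p_i=\nu_i^{-1/2}\sum_eZ_{ie}\sigma_ex_e$. By Cauchy--Schwarz,
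$$|p|^2\le Q(x):=\Gamma\sum_e\sigma_ex_e^2,\qquad \E\,Q(x)\le2\Gamma\sigma|x|^2 .$$

To treat all $x$ at once, take the columns of $O(\log(m/\delta))$ independent trees, with forms $Q_1,Q_2,\dots$. For the analysis, let $\mathcal C_0=\mathcal C$. Diagonalize the restriction of $Q_j$ to $\mathcal C_{j-1}$, and let $\mathcal C_j$ be the span of the eigenvectors with eigenvalue above $4\Gamma\sigma$. Taking traces gives $\E\dim\mathcal C_j\le\frac12\E\dim\mathcal C_{j-1}$, so the last space is zero with probability at least $1-\delta$.

In that case any $x$ is an orthogonal sum of vectors $x^j\in\mathcal C_{j-1}\cap\mathcal C_j^\perp$. Representing $x^j$ with the $j$th tree gives coefficients of total squared norm at most $4\Gamma\sigma|x|^2$. Multiply all columns by $\sqrt{4\Gamma\sigma}$.
\end{proof}

\section{Duality Gaps}\label{sec:dual}

Fix an edge and drop its index. For $|\lambda|\le S$, the duality gap between a flow $v$ and a voltage $\lambda$ is
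$$D(v,\lambda)=\phi(v)-\lambda v-\min_u\,(\phi(u)-\lambda u).$$
This is the edgewise gap called TGAP in \cite{FL}. The minimum is attained in $I$. The gap is nonnegative, convex in each argument and zero at $\lambda=g(v)$, so it is nondecreasing as $\lambda$ moves away from $g(v)$. Convexity also gives
\begin{equation}\label{eq:gap}
D(v,g(u))\le(g(v)-g(u))(v-u),\qquad D(v,\lambda)\le|g(v)-\lambda|\,(|v|+M).
\end{equation}

Let $\eta_0$ be the largest power of two not exceeding $1/(4M)$. For each power of two $\eta\in[\eta_0,S]$ form two \emph{grids}, the even and the odd multiples of $\eta$ in $[-S,S]$. Each edge has at most $J=O(\log m)$ grids. For a grid $\Lambda$ let $D_\Lambda(v)=\min_{\lambda\in\Lambda}D(v,\lambda)$. A minimizer $\lambda_\Lambda(v)$ is found in constant time among the grid neighbors of $g(v)$.

Now fix an inverse temperature $\beta\in[\beta_0,1]$, where $\beta_0=\delta/(mMS_1)$. \emph{From here through Section~\ref{sec:accuracy}, the energies $\phi_e$, voltages, grids and gaps are all multiplied by $\beta$.} Define
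$$B_\Lambda=\log(1+D_\Lambda),\qquad B_\Lambda'=\frac{g-\lambda_\Lambda}{1+D_\Lambda},\qquad r(v)=\max_\lambda\frac{|g(v)-\lambda|}{1+D(v,\lambda)} .$$
The middle formula is the derivative of $B_\Lambda$ outside a countable set. One should think of $1/r(v)$ as the distance over which $\phi$ looks linear.

\begin{lemma}\label{lem:r}
(a) $r(v)/16\le\max_\Lambda|B_\Lambda'(v)|\le r(v)$.

(b) If $r(v)|u-v|\le1/2$, then $|g(u)-g(v)|\le2r(v)$ and $r(u)\le4r(v)$.
\end{lemma}
\begin{proof}
(a) The upper bound is immediate. Consider a voltage $\lambda$ and let $a=|g(v)-\lambda|$. If $a\ge2\beta\eta_0$, choose $\eta$ with $a/4<\beta\eta\le a/2$. Both grids for $\eta$ have a point between $g(v)$ and $\lambda$, so both have $D_\Lambda(v)\le D(v,\lambda)$. One of them is at distance at least $a/8$ from $g(v)$. For that grid $|B'_\Lambda(v)|$ is at least an eighth of the ratio at $\lambda$.

Ignoring smaller $a$ loses at most a factor of two. Indeed, if $v\in I$, a voltage with $a=2\beta\eta_0$ has gap at most $1$ by (\ref{eq:gap}). If $v\notin I$, the gap equals $a\operatorname{dist}(v,I)$ for $a\le2\beta\eta_0$, so the ratio increases with $a$.

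(b) By (\ref{eq:gap}), $|g(u)-g(v)|\le r(v)(1+|g(u)-g(v)||u-v|)$, which gives the first claim. For any $\lambda$,
$$1+D(u,\lambda)\ge1+D(v,\lambda)-|g(v)-\lambda||u-v|\ge\tfrac12(1+D(v,\lambda)).$$
The second claim follows from $|g(u)-\lambda|\le2r(v)+|g(v)-\lambda|$.
\end{proof}

For $0\le\alpha\le1/(2J)$ define the regularized energy $\psi=\phi-\alpha\sum_\Lambda B_\Lambda$. Its derivative $\psi'=g-\alpha\sum_\Lambda B'_\Lambda$ satisfies $|\psi'-g|\le r/2$.

\begin{lemma}\label{lem:curv}
The function $\psi-\phi/2$ is convex, and almost everywhere
$$\psi''\ge\chi:=\alpha\sum_\Lambda(B'_\Lambda)^2\ge\alpha r^2/256 .$$
\end{lemma}
\begin{proof}
The function $\phi_\Lambda=\phi-D_\Lambda$ is a maximum of affine functions. On $\{a\ge a'\}$ the function $H(a,a')=a-\log(1+a-a')$ is convex and nondecreasing in both arguments. Hence $\phi-B_\Lambda=H(\phi,\phi_\Lambda)$ is convex, and the chain rule bounds its second derivative below by $(B_\Lambda')^2$. Sum over the grids and use $\alpha J\le1/2$ and Lemma~\ref{lem:r}(a).
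\end{proof}

Let $\pi=\pi_{\alpha,\beta}$ be the distribution on b-feasible flows proportional to $e^{-U}$, where $U=\sum_e\psi_e(f_e)$. For $\alpha>0$ the Brascamp--Lieb inequality \cite{BL}, extended to nonsmooth $\psi_e$ by mollification, gives
\begin{equation}\label{eq:BL}
\Var_\pi W\le\E_\pi\sum_e(\partial_eW)^2/\chi_e
\end{equation}
for locally Lipschitz $W$. We also note that $\beta_0|v|-m^{O(1)}\le\psi_e(v)\le m^{O(1)}(1+|v|)$. Comparing with a unit cube around $f^\circ$ shows that, outside an event of $\pi$-probability $e^{-m}$, all $|f_e|$ are at most $m^{O(1)}$. In that range $r_e\ge m^{-O(1)}$ by (\ref{eq:gap}), while $r_e\le2S_1$ everywhere.

\section{Linearization}

Call $\vh_e$ a \emph{center} if it lies between the first and third quartiles of $f_e$ under $\pi$. We linearize the edge there, and put $\gh_e=g_e(\vh_e)$ and $\rh_e=r_e(\vh_e)$. These numbers describe the edge at a typical flow, whatever the rest of the network is.

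\begin{lemma}\label{lem:center}
Let $\vh$ be a center and let $v=f_e$ be distributed according to $\pi$. Then
\begin{enumerate}
\item[(a)] $D(v,\gh)$, $\rh\,(v-\vh)$ and $\rh/r(v)$ have second moments $O(1)$;
\item[(b)] $\E|g(v)-\gh|=O(\rh)$ and $\E\,r(v)=O(\rh\log^2m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e^{-V}$ be the density of $v$ and $\sigma$ its standard deviation. By Pr\'ekopa's theorem $V-\psi$ is convex, and hence so is $V-\phi/2$. We use standard facts on log-concave densities on the line (see \cite{LV}). The density is at most $1/\sigma$ and at most $C/|v-\vh|$. Also $|\E v-\vh|\le2\sigma$ and $\E(V-\min V)^2=O(1)$. Finally $V-\min V=O(1)$ within distance $\sigma/8$ of $\vh$, so every subgradient of $V$ at $\vh$ is $O(1/\sigma)$. Let $V'(\vh)$ be $\gh/2$ plus a subgradient of $V-\phi/2$ at $\vh$.

(a) The first moment bound follows from
$$D(v,\gh)\le2\,[V(v)-V(\vh)-V'(\vh)(v-\vh)]\le2(V(v)-\min V)+C|v-\vh|/\sigma .$$
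Next, for all $u$ and $\lambda$,
\begin{equation}\label{eq:three}
0\le D(u,\lambda)=D(\vh,\lambda)+D(u,\gh)-(\lambda-\gh)(u-\vh).
\end{equation}
Taking $u=\vh\pm\sigma/8$ gives $|\lambda-\gh|\sigma/8\le D(\vh,\lambda)+C$. Thus $\rh\sigma=O(1)$, which is the second bound.

For the third, take a voltage attaining $r(\vh)$ and move it toward $\gh$ until $|\lambda-\gh|=\rh$. Then $D(\vh,\lambda)\le1$ by convexity, and (\ref{eq:three}) gives
$$\rh\le|\lambda-g(v)|+|g(v)-\gh|\le r(v)\,[3+2D(v,\gh)+\rh|v-\vh|].$$

(b) By the definition of $\rh$ and (\ref{eq:gap}),
$$|g(v)-\gh|\le\rh\,[1+D(\vh,g(v))]\le\rh\,[1+2(V'(v)-V'(\vh))(v-\vh)].$$
The last bracket has mean $O(1)$, since $\E\,V'(v)(v-\vh)=1$.

Let $\mathcal S$ consist of the $O(\log m)$ admissible voltages $\gh\pm2^j\rh$ with $j\ge0$, and let $a=\rh+|g(v)-\gh|$. We claim that
$$r(v)\le5a+5\sum_{\lambda'\in\mathcal S}\frac{|g(v)-\lambda'|}{1+D(v,\lambda')} .$$
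A voltage with $|\lambda-\gh|\le4a$ has ratio at most $5a$. For any other $\lambda$, choose $\lambda'\in\mathcal S$ between $\gh$ and $\lambda$ with $|\lambda'-\gh|\ge|\lambda-\gh|/2$. Then $\lambda'$ lies between $g(v)$ and $\lambda$, and $|g(v)-\lambda|\le5|g(v)-\lambda'|$. This proves the claim.

Each summand is $|\partial_v\log(1+D(v,\lambda'))|$. As $D$ is convex in $v$, its integral over $|v|\le m^{O(1)}$ is $O(\log m)$, and larger $v$ contribute negligibly to $\E\,r(v)$. Where $|v-\vh|\ge1/(2\rh)$ the density is $O(\rh)$, so this region contributes $O(\rh\log^2m)$. Elsewhere $r(v)\le4\rh$ by Lemma~\ref{lem:r}(b).
\end{proof}

Given centers, use Lemma~\ref{lem:r}(a) to compute lengths $\ell_e\in[\rh_e/16,\rh_e]$, and build $A$ by Theorem~\ref{thm:frame}. Through Section~\ref{sec:conv} we assume that its property (c) holds.

Give each edge an independent \emph{reserve} $s_e>0$ with density $se^{-s}$, and put
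$$t_e=\psi_e(f_e)+s_e,\qquad x_e=\ell_ef_e,\qquad y_e=t_e-\gh_ef_e .$$
The state $X=(x,y)$ lies in an affine space $\mathcal X$. On the convex set $\Omega$ where all $s_e>0$, it has the log-concave density
$$\pib\propto e^{-t_+}\prod_es_e,\qquad t_+=\sum_et_e .$$
Here $t_+$ is affine in $X$. Each $s_e$ is concave, with $\partial s_e/\partial y_e=1$ and $\partial s_e/\partial x_e=-\zeta_e$, where $\zeta_e=(\psi_e'-\gh_e)/\ell_e$. Let $\Theta=1/\alpha$ if $\alpha>0$, and $\Theta=m$ if $\alpha=0$.

\begin{lemma}\label{lem:cov}
The covariance of $\pib$ has operator norm $O(\Theta)$.
\end{lemma}
\begin{proof}
For $\alpha>0$, inequality (\ref{eq:BL}) and Lemma~\ref{lem:curv} give
$$\Var(a\cdot x+a'\cdot y)\le2|a'|^2+\frac C\alpha\sum_e\E\,\frac{a_e^2\ell_e^2+a_e'^2(\psi_e'-\gh_e)^2}{r_e^2}.$$
Now use $|\psi'-\gh|\le r\,(2+D(v,\gh))$ and Lemma~\ref{lem:center}(a). For $\alpha=0$, $y_e$ equals $s_e+D(f_e,\gh_e)$ plus a constant. Every coordinate then has variance $O(1)$, so the trace is $O(m)$.
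\end{proof}

\section{Cycle Updates}

Let $\Ab=\operatorname{diag}(A,I)$. The velocity $p\in\R^{N+m}$ has one coordinate for each circulation and one for each $y_e$. Between events,
$$\dot X=\Ab p,\qquad\dot p=-\Ab^T\nabla t_+ .$$
So each circulation moves with constant acceleration, and the flow stays b-feasible.

The events are \emph{bounces} at single edges. Define
$$\mu_e^2=\sum_i|A_{ei}|\,\|A^i\|_1,\qquad\omega_e=1+|\zeta_e|\mu_e,\qquad\theta_e=\Ab^T\nabla s_e/\omega_e .$$
By Cauchy--Schwarz, $(A_e\cdot p)^2/\mu_e^2\le\sum_i|A_{ei}|p_i^2/\|A^i\|_1$. Since $\theta_e\cdot p$ is a convex combination of $\dot y_e$ and $\pm A_e\cdot p/\mu_e$, summing over edges gives
\begin{equation}\label{eq:bessel}
\sum_e\theta_e\theta_e^T\preceq I .
\end{equation}
For $q\in\R$ put $z_e=\theta_e\cdot p+\sqrt{1-|\theta_e|^2}\,q$, and write $z^-=\max(-z,0)$. Let $\varphi$ be the standard normal density. Edge $e$ bounces with parameter $q$ at rate $(\omega_e/s_e)\,z_e^-\,\varphi(q)\,dq$, and the bounce replaces $p$ by $p-2z_e\theta_e$. It changes at most $\Delta+1$ velocities.

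Let $\nu$ be the product of $\pib$ and the standard Gaussian law of $p$.

\begin{lemma}\label{lem:stat}
Started from $\nu$, the process almost surely stays in $\Omega$ and has finitely many bounces in finite time. It preserves $\nu$.
\end{lemma}
\begin{proof}
Let $\lambda_e(X,p)$ be the total bounce rate of $e$. We have $\dot s_e=\omega_e\E_qz_e$ at almost all times. Therefore
$$\lambda_e(X,p)-\lambda_e(X,-p)=-\dot s_e/s_e .$$
In particular $\lambda_e\ge-\dot s_e/s_e$, so a bounce occurs before $s_e$ can reach zero.

Call a kernel $K$ \emph{balanced} if $\nu(da)K(a,da')$ is unchanged by exchanging $a$ and $a'$ and negating both velocities. The free motion is time reversible and preserves both volume and $t_++|p|^2/2$. By the displayed identity, the kernel of moving for a given time without a bounce is balanced. The kernel of bounce rates is also balanced. Indeed, a bounce reflects $(p,q)$ in a hyperplane, and this reflection followed by negation is an involution that preserves $z_e$ and the Gaussian measure.

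Let $P_t$ be the transition kernel, killed if bounces accumulate. Summing over the number and times of the bounces shows that $P_t$ is balanced. Since $P_t1\le1$, this gives $\nu P_t\le\nu$. So the expected number of bounces by time $t$ is at most $t\sum_e\E_\nu\lambda_e$. This is finite because $\zeta_e$ is bounded and $\E(1/s_e)=1$. Hence no mass is lost and $\nu P_t=\nu$.
\end{proof}

\begin{lemma}\label{lem:cost}
Started from $\nu$, the process can be simulated exactly up to time $t$ with expected work $m^{1+o(1)}(1+t)$.
\end{lemma}
\begin{proof}
Define the urgency and the clock speed of an edge by
$$\kappa_e=(1+|\zeta_e|+r_e/\ell_e)(1+1/s_e),\qquad o_e=1+\mu_e+|\dot y_e|+\sum_i|A_{ei}p_i| .$$
Suppose $(x_e,y_e)$ moves by at most $c/\kappa_e$ in the $\ell_1$ norm. By Lemma~\ref{lem:r}(b), $r_e$ grows at most fourfold and $\psi_e'$ changes by at most $5r_e$. The first factor of $\kappa_e$ thus grows at most ninefold, and $s_e$ changes by at most $9cs_e$. So $\kappa_e$ grows by a factor of at most $18$. For small $c$ we can exchange the two points, so it also shrinks by at most this factor.

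The clock of $e$ is a weighted sum of at most $\Delta+2$ \emph{odometers}, namely time itself and the integrals $\int|p_i|\,dt$. An \emph{inspection} of $e$ recomputes $(x_e,y_e)$ from the displacements of the columns that meet it, and finds $\hat\kappa\in[\kappa_e,16\kappa_e]$. It cancels the old alarms of $e$ and sets one on each of its odometers. That alarm rings when its odometer has added
$$\frac{c\min(1,\mathcal E)}{(\Delta+2)\hat\kappa}$$
to the clock, where $\mathcal E$ is a fresh exponential variable of mean one. Every edge is inspected at time zero and whenever one of its alarms rings. Since $|\dot x_e|+|\dot y_e|\le o_e$, the stored $\hat\kappa$ is always within a constant factor of $\kappa_e$.

Alarms with $\mathcal E<1$ ring with intensity $(\Delta+2)\hat\kappa o_e/c\ge2\kappa_eo_e$. The bounce intensity is at most $\kappa_eo_e(1+|q|)\varphi(q)\,dq$, which has total mass below $2\kappa_eo_e$. At each such alarm we draw $q$ with density proportional to $(1+|q|)\varphi(q)$, and bounce with probability equal to the ratio of the true and the proposed intensity. This is an exact simulation.

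The number of the other alarms that ring is at most the integral of $(\Delta+2)\hat\kappa o_e/c$. By stationarity, and the independence of $X$ and $p$ under $\nu$, the expected number of inspections of $e$ is therefore $1+O(\Delta t\,\E\kappa_e\,\E o_e)$. Lemma~\ref{lem:center}(b) gives $\E\kappa_e=O(\log^2m)$. Theorem~\ref{thm:frame}, Cauchy--Schwarz and $N\le\Delta m$ give
$$\sum_e\E o_e\le2m+\sum_e\mu_e+\sum_i\|A^i\|_1\le m^{1+o(1)} .$$

Each odometer keeps its alarms in a heap ordered by odometer reading. A global heap holds the time of the first alarm of each odometer, found by solving a piecewise quadratic equation. A change of one velocity alters only one entry of the global heap. So an inspection, with its bounce, costs $O(\Delta\log m)$.
\end{proof}

\section{Convergence}\label{sec:conv}

In this section we give $\mathcal X$ the Euclidean norm $\|\xi\|=\min\{|p|:\Ab p=\xi\}$, so that $\Ab p$ is a standard Gaussian vector under $\nu$. Theorem~\ref{thm:frame}(c) gives $\|\xi\|\le|\xi|$, so Lemma~\ref{lem:cov} holds in this norm too.

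Klartag \cite{Klartag} proved that a log-concave distribution in dimension $n\ge2$ has Poincar\'e constant at most $C\log n$ times the norm of its covariance. We accordingly put $\tau=C\sqrt{\Theta\log m}$. For a vector field $\xi$ write
$$a_e=\partial_\xi s_e/s_e,\qquad\operatorname{div}_\pib\xi=\operatorname{div}\xi-\partial_\xi t_++\sum_ea_e .$$

\begin{lemma}\label{lem:field}
For each bounded $F$ with $\E_\pib F=0$ there is a field $\xi\in H^1_{\rm loc}(\Omega)$ with $\operatorname{div}_\pib\xi=F$ and
$$\E\|\xi\|^2\le\tau^2\,\E F^2,\qquad\E\Big[\|\nabla\xi\|_{\rm HS}^2+\sum_ea_e^2\Big]\le\E F^2 .$$
\end{lemma}
\begin{proof}
Mollify each $\psi_e$ at scale $1/j$ to obtain smooth concave functions $s_{e,j}$. Let $h_j$ be smooth, convex and decreasing on $\R$, and equal to $-\log$ on $[1/j,\infty)$. The distributions $\pib_j$ on $\mathcal X$ with potentials $U_j=t_++\sum_eh_j(s_{e,j})$ are log-concave. They converge to $\pib$ in total variation and in second moments. For large $j$ their Poincar\'e constants are thus at most $\tau^2$.

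Extend $F$ by zero and let $L_ju=\operatorname{div}\nabla u-\langle\nabla U_j,\nabla u\rangle$. The functions $L_ju$ with $u\in C_c^\infty$ are dense among the mean zero functions in $L^2(\pib_j)$ \cite{CFM}. Choose $u_j$ with $L_ju_j$ within $1/j$ of $F-\E_{\pib_j}F$. Under $\pib_j$, the Poincar\'e inequality and integration by parts give
$$\E\|\nabla u_j\|^2\le\tau^2\,\E(L_ju_j)^2,\qquad
\E(L_ju_j)^2=\E\big[\|\nabla^2u_j\|_{\rm HS}^2+\nabla^2U_j(\nabla u_j,\nabla u_j)\big].$$
Moreover $\nabla^2U_j\succeq\sum_eh_j''(s_{e,j})\nabla s_{e,j}\nabla s_{e,j}^T$.

On compact subsets of $\Omega$, we have $U_j\to-\log\pib$ uniformly up to a constant, and $\nabla s_{e,j}\to\nabla s_e$ boundedly almost everywhere. A subsequence of $\nabla u_j$ converges weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to some $\xi$. The equation passes to the limit, and the bounds follow by lower semicontinuity.
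\end{proof}

A \emph{round} draws a fresh Gaussian $p$, runs the process for an exponential time of mean $\tau$, and returns $X$.

\begin{lemma}\label{lem:mix}
If the initial state has bounded density $1+F$ relative to $\pib$, a round reduces $\E_\pib F^2$ by a factor of at most $26/27$.
\end{lemma}
\begin{proof}
Norms of functions and inner products are taken in $L^2(\nu)$. Let $\xi$ be given by Lemma~\ref{lem:field} and put $\Psi(X,p)=\langle\Ab p,\xi(X)\rangle$, so that $\|\Psi\|\le\tau\|F\|$. The generator of the process gives
$$\mathcal L\Psi=\langle\Ab p,(\nabla\xi)\Ab p\rangle-\partial_\xi t_++\sum_e2a_e\,\E_q(z_e^-)^2 .$$
For fixed $X$, each $z_e$ is standard normal, so the mean of $\mathcal L\Psi$ over $p$ is $F(X)$. The first term has variance at most $2\|\nabla\xi\|_{\rm HS}^2$. The last has $p$-gradient $-4\sum_ea_e\E_q[z_e^-]\theta_e$. By (\ref{eq:bessel}) and the Gaussian Poincar\'e inequality its variance is at most $8\sum_ea_e^2$. Hence
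$$\langle F,\mathcal L\Psi\rangle=\|F\|^2,\qquad\|\mathcal L\Psi\|^2\le17\|F\|^2 .$$

Let $\mathcal R=\tau^{-1}\int_0^\infty e^{-t/\tau}P_t\,dt$. Dynkin's formula gives $\mathcal R(\Psi-\tau\mathcal L\Psi)=\Psi$. For smooth $\xi$ with finite norms as in Lemma~\ref{lem:field}, this holds because paths stay in $\Omega$ and all terms are integrable by stationarity. Our $\xi$ is a limit of such fields in these norms, by a partition of unity and mollification, and $\mathcal L\Psi$ then converges in $L^2(\nu)$.

At the end of the round $(X,p)$ has density $1+H$ relative to $\nu$, where $H=\mathcal R^*F$. Since $\langle F,\Psi\rangle=0$, Dynkin's formula gives $\langle H,\mathcal L\Psi-\Psi/\tau\rangle=0$. Therefore
$$\|F\|^2=\langle F-H,\mathcal L\Psi-\Psi/\tau\rangle\le(\sqrt{17}+1)\,\|F-H\|\,\|F\| .$$
As $\mathcal R^*$ is the resolvent of a contraction semigroup, $\|H\|^2\le\langle F,H\rangle$. So $\|H\|^2\le\|F\|^2-\|F-H\|^2\le\frac{26}{27}\|F\|^2$. Discarding $p$ cannot increase the norm.
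\end{proof}

A \emph{move} takes a flow, draws the reserves, performs $C\log(1/\delta)$ rounds and returns the resulting flow. Suppose its input is distributed according to a measure that is at most $2\pi$. By Lemma~\ref{lem:mix} its output is within $\delta$ of the multiple of $\pi$ with the same mass. By Lemma~\ref{lem:cost} its expected work is $m^{1+o(1)}\sqrt\Theta$.

\section{Accuracy}\label{sec:accuracy}

We now choose a sequence of distributions, each close to the next. Let $R=C\log(1/\delta)$ and
$$\alpha_j=\frac{j^2}{R^2mJ},\qquad0\le j\le j^*=\lfloor R\sqrt{m/2}\rfloor .$$
The \emph{schedule} starts at $\pi_{0,\beta_0}$ and has three parts. It raises $\alpha$ through these values. It then raises $\beta$ to $1$ in $O(R\sqrt m\log m)$ steps, by factors $1+\vartheta$ with $\vartheta\le1/(R\sqrt m)$. Finally it lowers $\alpha$ back to zero. It has $m^{1/2+o(1)}$ stages. Since $\alpha_{j^*}=\Omega(1/J)$ and $\sum_{j\ge1}\alpha_j^{-1/2}=O(R\sqrt{mJ}\log m)$,
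\begin{equation}\label{eq:sum}
\sum_{\text{stages}}\sqrt\Theta=m^{1/2+o(1)} .
\end{equation}

\begin{lemma}\label{lem:adjacent}
Consecutive distributions $\pi,\pi'$ in the schedule satisfy $|\log(\pi'/\pi)|\le0.01$ outside a set of measure at most $\delta$ under both.
\end{lemma}
\begin{proof}
We use two tail bounds. If $\sum_e(\partial_eW)^2/\chi_e\le\sigma^2$ almost everywhere, then (\ref{eq:BL}) implies $\Pr(|W-\E W|>t)\le Ce^{-ct/\sigma}$ \cite[Section 4.4]{BGL}. For a log-concave density proportional to $e^{-U}$ in dimension $d$, the function $U$ satisfies the same bound with $\sigma=\sqrt d$ \cite{BM}.

Name the two distributions so that $\pi$ has the larger $\alpha$ or the smaller $\beta$, and let $W=U'-U$ be the difference of their potentials. In a step of $\alpha$, we have $W=(\alpha_j-\alpha_{j-1})\sum_{e,\Lambda}B_\Lambda(f_e)$. By Cauchy--Schwarz,
$$\sum_e(\partial_eW)^2/\chi_e\le(\alpha_j-\alpha_{j-1})^2mJ/\alpha_j\le4/R^2 .$$
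In a step of $\beta$,
$$W=\vartheta U+\alpha\sum_{e,\Lambda}\Big[\vartheta B_\Lambda-\log\frac{1+(1+\vartheta)D_\Lambda}{1+D_\Lambda}\Big].$$
Each bracket has derivative at most $\vartheta|B'_\Lambda|$ in absolute value. So the first tail bound applies to the second term, with $\sigma^2=\vartheta^2\alpha mJ\le1/R^2$. The second tail bound applies to $\vartheta U$.

In both cases $\Pr_\pi(|W-\E W|>t)\le Ce^{-cRt}$. Thus $\log(\pi'/\pi)=\E W-W+O(1/R)$, which proves the claim under $\pi$. It also gives $\E_\pi(\pi'/\pi)^2=O(1)$, and Cauchy--Schwarz proves the claim under $\pi'$.
\end{proof}

\section{Initialization}

At the first stage the temperature is so high that only the steep penalties outside $T_0$ matter. Here $\Phi$ is again the unscaled energy.

\begin{lemma}\label{lem:init}
Draw the flows outside $T_0$ independently with density proportional to $e^{-\beta_0S_1|v|}$, and complete them to a b-feasible flow. The result is within $O(\delta)$ of $\pi_{0,\beta_0}$. Moreover $\int e^{-\beta_0\Phi}=(1+O(\delta))(2/(\beta_0S_1))^d$.
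\end{lemma}
\begin{proof}
Let $Y=\sum_{e\notin T_0}|f_e|$. We have $|\phi_e(v)-S_e|v||\le3MS_e$. Comparison with $f^\circ$ shows that a tree edge carries at most $Y+2mM$. Hence
$$|\beta_0\Phi-\beta_0S_1Y|\le5\delta+(\delta/m)\beta_0S_1Y .$$
Under the product distribution, $\beta_0S_1Y$ is a sum of $d\le m$ standard exponential variables. So the exponential of the right side has mean $1+O(\delta)$, and both claims follow.
\end{proof}

\section{Algorithm and Main Result}

The centers must be estimated from samples. To keep them independent of the flow being moved, we carry several flows, called walkers.

\medskip
{\noindent\bf Algorithm: Cycle Sampler}
\begin{enumerate}
\item INPUT: $G$, $b$, the intervals $I_e$, oracles for the $\phi_e$, $M$ and $\epsilon$.
\item Draw $C\log(m/\delta)$ independent walkers as in Lemma~\ref{lem:init}.
\item For each later stage $\pi$ of the schedule, and each walker in turn:
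\begin{enumerate}
\item For each edge, let $\vh_e$ be the median of the flows of the other walkers.
\item Compute $\gh_e$ and $\ell_e$, and construct $A$ by Theorem~\ref{thm:frame}.
\item Apply a move for $\pi$ to this walker.
\end{enumerate}
\item RETURN the first walker. If the work ever exceeds $Cm^2/\epsilon$, stop early and return it.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under assumptions (A1)--(A3), Cycle Sampler returns a flow whose distribution is within $\epsilon$ of $\pi^*$ in total variation. Its expected running time is $m^{3/2+o(1)}$.
\end{theorem}
\begin{proof}
Consider one pass through steps (a)--(c). Suppose that the walkers are independent, each distributed according to the current stage $\pi$ or the previous one. By Lemma~\ref{lem:adjacent} these distributions are within $0.02$ of each other. By Hoeffding's inequality, all the medians are then centers for $\pi$, except with probability $\delta$. The matrix $A$ fails property (c) with probability at most $\delta$.

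Condition on the other walkers and on $A$. The chosen walker still has the previous distribution. By Lemma~\ref{lem:adjacent}, after removing mass $\delta$ that distribution is at most $2\pi$. So the move makes the walker $O(\delta)$-close to $\pi$, independently of the others. Outside events of probability $O(\delta)$, its expected work is $m^{1+o(1)}\sqrt\Theta$.

There are $m^{1/2+o(1)}$ passes. By Lemma~\ref{lem:init} and induction, the execution can be coupled with one in which the supposition holds before every pass and no exceptional event occurs. The coupling fails with probability $m^{1/2+o(1)}\delta\le\epsilon/m$. While it holds, the expected work is $m^{3/2+o(1)}$ by (\ref{eq:sum}), so Markov's inequality bounds the probability of stopping early by $\epsilon/4$. A failure of the coupling adds at most $(\epsilon/m)\cdot Cm^2/\epsilon$ to the expected work. The last stage is $\pi_{0,1}$, which is within $O(\delta)$ of $\pi^*$ by Lemma~\ref{lem:relax}.
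\end{proof}

\begin{corollary}\label{cor:Z}
Under (A1)--(A3), $Z^*$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in expected time $m^{2+o(1)}/\epsilon^2$.
\end{corollary}
\begin{proof}
Run the algorithm $n$ times independently with accuracy $\epsilon'=(\epsilon/m)^{10}$, enlarging $M$ to allow this. Let the stages be $\pi_j=e^{-U_j}/Z_j$ for $0\le j\le L$, where $L=m^{1/2+o(1)}$. Estimate $Z_{j+1}/Z_j$ by averaging $e^{U_j-U_{j+1}}$ at the first walker of stage $j$. Multiply these estimates by the value for $Z_0$ in Lemma~\ref{lem:init}. By Lemma~\ref{lem:relax}, the result is $(1+O(\epsilon'))Z^*\prod_j\bar W_j$, where $\bar W_j$ is the average over runs of $W_j=\pi_{j+1}/\pi_j$ at that walker.

By Lemma~\ref{lem:adjacent} we may truncate each $W_j$ to $[e^{-0.01},e^{0.01}]$ in the analysis, and then $\E W_j=1+O(\epsilon')$. Let $i<j$ and weight the execution by $W_i$. Up to error $O(\epsilon')$, the input to the move that produces $W_j$ is still at most $2\pi_j$ given the other walkers. Hence $\E W_iW_j=1+O(\epsilon')$.

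It follows that both $\E(\sum_j(\bar W_j-1))^2$ and $\E\sum_j(\bar W_j-1)^2$ are $O(L/n+L^2\epsilon')$. Since $|\log w-(w-1)|\le(w-1)^2$ in this range, $n=CL/\epsilon^2$ runs suffice.
\end{proof}

\begin{corollary}
Let $P$ be a nonempty flow polytope whose demands and lower and upper capacities are integers of size $m^{O(1)}$, and let $\epsilon\ge m^{-O(1)}$. In the arithmetic model of (A3), one can sample within $\epsilon$ of the uniform distribution on $P$ in expected time $m^{3/2+o(1)}$. Its volume in its affine hull can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in expected time $m^{2+o(1)}/\epsilon^2$.
\end{corollary}
\begin{proof}
Find a feasible flow in time $m^{1+o(1)}$ \cite{CKL}. An edge is stuck at a bound exactly when its interval is a point or its ends lie in different strong components of the residual graph. Delete these edges and adjust the demands. For each remaining edge and each of its bounds, some integer feasible flow is at least $1$ away from that bound. The average of these flows satisfies (A2) with margin $1/(2m)$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:Z} with $\phi_e=0$. Volume is normalized as in Section~\ref{sec:model}.
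\end{proof}

\section{Concluding Remarks}

We have shown that, for polynomially bounded data, cycle updates can sample a network with convex edge energies in subquadratic time, with no bound on the nonlinearity. Theorem~\ref{thm:frame} is the only part of the argument that is special to circulations, apart from the initialization. It is also the only source of overhead beyond polylogarithmic factors, so a sharper construction there would improve the whole algorithm.

We have not reached nearly linear time. The schedule has about $\sqrt m$ stages, and our bound on the duration of the last round is also about $\sqrt m$. Removing the first factor seems to require an analysis from a cold start. Removing the second seems to require edge lengths that discount capacities which are rarely reached. We have also left open an implementation in finite precision, and the sampling of integer flows.

\end{document}
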